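\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kthin}{K_{\mathrm{thin}}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf Statistically optimal thinning and branching of a Markov chain sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a Markov chain transition has unit cost and that evaluating
the quantity of interest costs $\theta>0$. \cite{owen} found the best
thinning factor for one long run with autocorrelations $\rho^\ell$.
We ask for the best sampling scheme of any kind, allowing adaptive
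evaluations, restarts from any earlier state, and nonlinear estimates.
For chains that contract mean zero functions by $\rho=e^{-\gamma}$, with
$\gamma\le1$, we find the asymptotic minimax mean squared error to within a factor
$\exp(3\gamma^2/8)$, uniformly in $\theta$. This factor tends to one
as mixing slows, and the answer then has a phase transition at
$\gamma\theta\doteq0.0131$. Below that value, the thinned average is
exactly minimax for large budgets once $\rho$ is close enough to one.
Above it, no thinning factor is optimal. An optimal scheme splits the chain once per
autocorrelation half-life and evaluates only at the tips of the
resulting tree. Any binary shape will do, including one of logarithmic
depth. The largest gain over thinning is
$(46+13\sqrt{13})/81\doteq1.147$. Apart from rounding the thinning factor,
that constant also bounds the gain from any fixed tree and weights, for
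every reversible chain with nonnegative spectrum.
The main tool is a sharp inequality for the magnitude of $n$ points in a
tree of given length.
\end{abstract}

\section{Introduction}

The user of a Markov chain sampler has to decide where to evaluate the
quantity of interest. The usual choices are every state of one long
run, or every $k$'th state. \cite{geyer92} and \cite{mb} show that
dropping states from a given run raises the variance.
\cite{owen}, developing a remark of \cite{geyer91}, charges one unit for a
transition and $\theta$ units for an evaluation, and finds that thinning
can then bring large gains. With unit variance, autocorrelations
$\rho^\ell$ and a large budget $B$, the best thinning factor gives a
variance of about $\kthin/B$, where
\begin{align}\label{eq:kthin}
\kthin=\min_{k=1,2,\dots}\,(k+\theta)\frac{1+\rho^k}{1-\rho^k}.
\end{align}

That tells us which $k$ to use. It does not tell us whether a thinned
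run is the right way to spend the budget. We could look at the states
before choosing which to evaluate. We could return to an earlier state and
run again from there, or replace the average by some other estimate.

Earlier results favor the single run. \cite{hajek} shows that
systematic sampling is optimal under convex autocorrelations.
\cite{gw} show that the plain average makes efficient use of a
fully observed run from an unknown chain.
The closest work is that of \cite{weibel}, who runs a reversible chain along a tree
and averages over all of its vertices. He proves that the path has the
least variance among trees of a given size. Rapid branching can even
spoil the convergence rate \citep{rohe}, although reweighting repairs that
\citep{rr}. None of these results charges separately for transitions and
evaluations.

This paper finds the best scheme when both are charged, and it is
often not a single run. Write $\rho=e^{-\gamma}$ and let $t=\gamma\theta$ be the
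cost of an evaluation measured in relaxation times. We show that no
scheme, however adaptive, has a worst case mean squared error
asymptotically below $V(t)/(\gamma B)$, where
\begin{align}\label{eq:V}
V(t)=\min\Bigl\{\,\min_{s>0}\,(s+t)\frac{1+e^{-s}}{1-e^{-s}},\ \
\min_{s\ge\log2}\,(s+t)\bigl(1+8e^{-2s}\bigr)\Bigr\}.
\end{align}
A plain average over a fixed set of states attains this bound, up to the
effect of rounding two step counts. That effect is below $0.5$\%
for $\rho\ge0.9$ and below $0.004$\% for $\rho\ge0.99$.
The first term in~\eqref{eq:V} comes from thinning. The second comes from
splitting the chain once per half-life of the autocorrelation, and it is the smaller one when
$t>t_*\doteq0.0131$. For slow chains below that threshold, we prove
that $\kthin$ is the exact minimax constant.

Branching helps because two states that are each $b$ steps from a
common ancestor are $2b$ steps from each other. \cite{bc} use that
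arrangement to get exchangeable samples for significance tests, and
\cite{howes} extends their tests to general trees.

Our lower bound reduces to bounding the effective sample size of an
Ornstein--Uhlenbeck process observed at some points of a tree. Such
quantities are studied for given trees in phylogenetics
\citep{ahr}, and \cite{ane} has a bound in terms of tree length for Brownian motion.
In geometry the same number is the magnitude of the set
of points \citep{leinster}. The magnitude of the full vertex set of a tree does not
depend on its shape. \cite{bouafia} extends that fact to
$\mathbb R$-trees, and shows that the best nonnegative weights omit
branch points that are within $\log2$ of their neighbors.
Our problem is to optimize over the tree and the points together,
paying for both.

The paper is organized as follows. Section~\ref{sec:eff} defines the
schemes and computes the efficiency of some branching samplers.
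Section~\ref{sec:ineq} proves the inequality for trees.
Section~\ref{sec:minimax} extends it to adaptive schemes and gives the
main result, Theorem~\ref{thm:main}. Section~\ref{sec:thin} shows when
thinning is exactly optimal. Section~\ref{sec:other} bounds the gain from
branching for autocorrelations that need not be autoregressive.
Section~\ref{sec:disc} describes what remains open.

The practical advice is short. If you were going to thin by a factor $k$
larger than the half-life $a$, then advance the main chain by only $a$
steps between evaluations. Spend the other $k-a$ steps on a copy, evaluate
the copy, and discard it. This uses the same number of transitions and
evaluations, and one extra stored state.

\section{Efficiency with branching}\label{sec:eff}

\subsection{Sampling schemes}

A problem consists of a transition kernel $P$ with stationary
distribution $\pi$ and a function $f$. We want $\mu=\int f\rd\pi$.
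For $0<\rho<1$, let $\mathcal C(\rho)$ be the class of problems with
$\var_\pi(f)\le1$ and
\begin{align}\label{eq:contract}
\|Ph\|\le\rho\|h\|\quad\text{for all $h\in L^2(\pi)$ with mean zero.}
\end{align}
For a reversible chain, \eqref{eq:contract} says that the absolute
spectral gap is at least $1-\rho$. We take the state space to be $[0,1)$.
Any other uncountable standard Borel space gives the same results.

A \emph{scheme} is given one state $x_0\sim\pi$. At each stage it picks
any state $x$ generated so far and does one of two things. It may draw a
new state from $P(x,\cdot)$, using fresh randomness, at cost $1$. Or it may
learn $f(x)$ at cost $\theta$. Old states remain available at no charge.
The scheme must stop with total cost at most $B$ and report an estimate
$\hat\mu$. Its choices and its estimate can be any measurable functions of
the states, the function values seen so far, and auxiliary random numbers.
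It knows $\rho$, $\theta$ and $B$, and has no other access to the problem.
The minimax risk is
$$
R(B)=\inf_{\text{schemes}}\ \sup_{\mathcal C(\rho)}\ \e(\hat\mu-\mu)^2.
$$
Throughout, $\gamma=\log(1/\rho)$ and $t=\gamma\theta>0$.

The generated states form a tree. Suppose for now that this tree is
fixed in advance. If $x_i$ and $x_j$ are $r$ and $r'$ steps from their last
common ancestor, then conditioning on that ancestor gives
\begin{align}\label{eq:cov}
\cov(f(x_i),f(x_j))=\langle P^r(f-\mu),P^{r'}(f-\mu)\rangle\le\rho^{r+r'}.
\end{align}

\subsection{Combs and binary trees}

The \emph{comb} with integer parameters $a\ge1$ and $b\ge0$ runs one main
chain. Every $a$ steps it copies the current state, advances the copy by
$b$ steps, and evaluates $f$ there. The estimate is the average of these
values. With $k=a+b$, we can afford $n=\lfloor B/(k+\theta)\rfloor$ of them.
Taking $b=0$ gives ordinary thinning.

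For $i\ne j$, the $i$'th and $j$'th evaluated states are $2b+a|i-j|$ steps
apart. By~\eqref{eq:cov}, $n\,\var(\hat\mu)\le1+2\rho^{2b+a}/(1-\rho^a)$.
Therefore
\begin{align}\label{eq:comb}
\limsup_{B\to\infty}BR(B)\le K(a,b)\equiv
(k+\theta)\Bigl(1+\frac{2\rho^{2k}}{\rho^a(1-\rho^a)}\Bigr).
\end{align}
For a given $k$ we should make $\rho^a$ as close to $1/2$ as we can.
The benefit is not confined to the worst case.

\begin{proposition}
Let $P$ be reversible, with spectrum in $[0,\rho]$ on mean zero
functions. If $1\le a<k$ and $\rho^a+\rho^k<1$, then the comb $(a,k-a)$ has
smaller asymptotic variance than thinning by $k$, for every
$f\in L^2(\pi)$ with $Pf$ not constant.
\end{proposition}
\begin{proof}
Each limit of $n\,\var(\hat\mu)$ is obtained by replacing $\rho$ by $\lambda$
in the last factor of~\eqref{eq:comb} and integrating over the spectral
measure of $f-\mu$. Thinning is the case $a=k$. Both factors are $1$
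at $\lambda=0$. For $0<\lambda\le\rho$,
$$\lambda^a(1-\lambda^a)-\lambda^k(1-\lambda^k)
=(\lambda^a-\lambda^k)(1-\lambda^a-\lambda^k)>0.\qedhere$$
\end{proof}

When $\rho^a=1/2$, the last factor in~\eqref{eq:comb} is
$1+8\rho^{2k}=1+2\rho^{2b}$. Every other binary tree meets the same bound.

\begin{proposition}\label{prop:binary}
Take any rooted tree with $n\ge2$ leaves in which every other vertex has
two children. Run the chain for $b$ steps along each edge that ends at a
leaf and for $a$ steps along each remaining edge, where $\rho^a\le1/2$.
This takes at most $n(a+b)$ transitions, and on $\mathcal C(\rho)$
the average over the leaves has $n\,\var(\hat\mu)\le1+2\rho^{2b}$.
\end{proposition}
\begin{proof}
There are $n$ edges of the first kind and $n-2$ of the second.
If the path from leaf $i$ to leaf $j\ne i$ has $m_{ij}$ interior vertices, then it
has $2b+(m_{ij}-1)a$ steps. Attach a dummy edge to the root. A random walk from
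$i$ that never backtracks ends at $j$ with probability $2^{-m_{ij}}$.
Hence $\sum_{j\ne i}2^{-m_{ij}}\le1$, which is Kraft's inequality.
Now sum~\eqref{eq:cov} over $j$.
\end{proof}

\subsection{The best comb}

Let $V_1(t)$ and $V_2(t)$ be the two inner minima in~\eqref{eq:V}.
They arise from $\gamma K(a,b)$ on treating $s=\gamma k$ as a real
variable, with $b=0$ and with $\rho^a=1/2$ respectively. Put
$$K_*=V(\gamma\theta)/\gamma.$$
To compute $V$, define $g=\max(g_1,g_2)$, where
$$
g_1(y)=\sinh y-y\quad\text{and}\quad g_2(y)=\frac{e^y-y+1-\log8}2.
$$
The function $g$ increases continuously from $0$ to $\infty$ on $y\ge0$. Because
$2(g_1-g_2)=\log8-1-y-e^{-y}$, we have $g_1>g_2$ on $[0,y_*)$ and
$g_1<g_2$ on $(y_*,\infty)$, where
$$
y_*+e^{-y_*}=\log8-1,\qquad y_*\doteq0.4269,\qquad t_*\equiv g(y_*)\doteq0.0131.
$$

\begin{lemma}\label{lem:V}
Let $y>0$. If $g_1(y)=t$, then $V_1(t)=1+\cosh y$, attained at $s=y$.
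If $g(y)=t$, then $V(t)=1+\cosh y$. Thus $V=V_1$ for $t\le t_*$. For
$t>t_*$ we have $V=V_2<V_1$, attained at $s=(y+\log8)/2$.
\end{lemma}
\begin{proof}
Define
$$
\phi_y(s)=(1+\cosh y)\tanh(s/2)-s\quad\text{and}\quad
\psi_y(s)=\frac{1+\cosh y}{1+8e^{-2s}}-s.
$$
The first objective in~\eqref{eq:V} is at least $1+\cosh y$ if and only if
$\phi_y(s)\le t$, with equality in both or neither. The same holds for
the second objective and $\psi_y$. The function $\phi_y$ is concave on
$s\ge0$ with maximum $g_1(y)$ at $s=y$, which gives the first claim.

Next, $\psi_y'(s)=(1+\cosh y)/(1+\cosh(2s-\log8))-1$. It vanishes
only at $s=(\pm y+\log8)/2$, where $\psi_y=g_2(\pm y)\le g_2(y)$.
Also $\psi_y(\log2)=\phi_y(\log2)\le g_1(y)$, and $\psi_y(s)\to-\infty$ as $s\to\infty$.
So the larger of $\max_{s>0}\phi_y$ and $\max_{s\ge\log2}\psi_y$ is $g(y)$.
The other claims follow.
\end{proof}

\begin{lemma}\label{lem:round}
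For all $\gamma,\theta>0$,
\begin{align}\label{eq:roundthin}
V_1(t)\le\gamma\kthin\le V_1(t)+\gamma^2/2.
\end{align}
If $\gamma\le1$, then some comb has $K(a,b)\le e^{3\gamma^2/8}K_*$.
We can take $b=0$ when $t\le t_*$, and $a$ within one of the half-life
$\log(2)/\gamma$ when $t>t_*$.
\end{lemma}
\begin{proof}
For $y>0$ let $s=\gamma\lceil y/\gamma\rceil$. On $[y,s]$ we have
$|\phi_y''|\le\tanh(s/2)$, and $\phi_y'(y)=0$. Therefore
\begin{align}\label{eq:roundphi}
\phi_y(s)\ge g_1(y)-\frac{\gamma^2}2\tanh(s/2).
\end{align}
When $g_1(y)=t$ this rearranges to $(s+t)\coth(s/2)\le V_1(t)+\gamma^2/2$.
That proves the upper bound in~\eqref{eq:roundthin}, and the lower bound is immediate.
Because $V_1\ge2$, it also settles the case $t\le t_*$.

For $t>t_*$, the minimizer $s$ for $V_2$ exceeds $(y_*+\log8)/2>1.25$.
Let $k$ be a nearest integer to $s/\gamma$. The second derivative of
$\log(s+t)+\log(1+8e^{-2s})$ is at most $1$, so
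$(\gamma k+t)(1+8\rho^{2k})\le e^{\gamma^2/8}V(t)$.
Round $\log(2)/\gamma$ up or down to get $a$, whichever makes $\rho^a$ closer
to $1/2$. Then $|2\rho^a-1|\le(1-\rho)/(1+\rho)=\tanh(\gamma/2)$. Thus $a\ge1$ and
$$4\rho^a(1-\rho^a)\ge\cosh^{-2}(\gamma/2)\ge e^{-\gamma^2/4}.$$
Finally $\gamma k>0.75>\log2$, so $b=k-a\ge0$. Substitute into~\eqref{eq:comb}.
\end{proof}

Table~\ref{tab:k} has some examples. The next two sections show that no
scheme can improve on its column $K_*$.

\begin{table}[t]\centering
\begin{tabular}{lrrrcrr}
\toprule
$\rho$&$\theta$&$k$&$\kthin$&$(a,b)$&$K(a,b)$&$K_*$\\
\midrule
0.5 &1  &2  &5.000&(1,1)   &4.500&4.374\\
0.9 &1  &8  &22.60&(7,6)   &21.25&21.24\\
0.9 &10 &17 &37.81&(7,10)  &33.02&33.00\\
0.9 &100&32 &141.4&(7,18)  &130.2&130.1\\
0.99&1  &39 &206.7&(39,0)  &206.7&206.7\\
0.99&10 &83 &235.8&(69,68) &221.9&221.9\\
0.99&100&172&389.4&(69,111)&340.1&340.1\\
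\bottomrule
\end{tabular}
\caption{\label{tab:k}
Budget times worst case variance for the best thinning factor $k$ and for
a comb, with the lower bound $K_*$ for all schemes.}
\end{table}

\section{An inequality for trees}\label{sec:ineq}

A \emph{design} $T$ is a finite tree with real edge lengths $\ell_e>0$ and
a set $S$ of $n\ge1$ marked vertices. Let $L$ be its total length and $d$
its path distance. Define
$$
Z=\bigl(e^{-d(i,j)}\bigr)_{i,j\in S},\qquad w=Z^{-1}\one,\qquad M=\one^\tran Z^{-1}\one.
$$
Then $M$ is the magnitude of $S$, and $1/M$ is the least variance of a
weighted average of variables with covariance $Z$, when the weights
are real and sum to one.

Choose a root $o$. For a real function $u$ on all of the vertices, put
$$
Q(u)=u_o^2+\sum_{e=(v,v')}\frac{(u_{v'}-e^{-\ell_e}u_v)^2}{1-e^{-2\ell_e}},
$$
with edges directed away from $o$. The density proportional to $e^{-Q/2}$
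is that of a Gaussian autoregression along the tree, whose covariance is
$\Sigma=(e^{-d(v,v')})$. So $Q(u)=u^\tran\Sigma^{-1}u$ for every choice of root,
$Z$ is positive definite, and by the Schur complement formula
\begin{align}\label{eq:var}
M=\min\{Q(u): u_i=1\text{ for all }i\in S\}.
\end{align}
We sometimes let edges have length zero. Such edges are to be contracted,
and a merged vertex is marked if any of its members was. We need four facts.

\begin{enumerate}[(i)]
\item Taking $u\equiv1$ in~\eqref{eq:var} gives $M\le1+\sum_e\tanh(\ell_e/2)$.

\item For a fixed marked tree, $M$ is upper semicontinuous in the
lengths $\ell_e\in[0,\infty)$. To see this, use the minimizer $u$ for the
limiting lengths as a trial function at nearby lengths. It is constant
across any edge whose length tends to zero. Such an edge contributes
$u_v^2\tanh(\ell_e/2)\to0$, and the other terms are continuous.

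\item Deleting an unmarked leaf does not change $M$. Neither does joining
the two edges at an unmarked vertex of degree two. After making all
such reductions, cut the tree at its marked vertices. This gives
\emph{pieces}, which are designs whose marked vertices are exactly their leaves
and whose other vertices have degree at least three. Each of $L$, $n-1$ and
$M-1$ is additive over the pieces. For $M-1$ this is the wedge sum
formula of \cite{leinster}. It follows from~\eqref{eq:var} by putting the root at the cut.

\item Let $v$ be an endpoint of the edge $e$. Split the sum
$\sum_{i\in S}w_ie^{-d(v,i)}$ into the part $p(v,e)$ from marks on the same
side of $e$ as $v$ and the part $q(v,e)$ from marks on the other side. Then
\begin{align}\label{eq:deriv}
\frac{\partial M}{\partial\ell_e}
=-w^\tran\frac{\partial Z}{\partial\ell_e}w=2p(v,e)q(v,e).
\end{align}
If $v$ is a marked leaf, then $p=w_v$ and $q=1-w_v$, because $Zw=\one$.
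\end{enumerate}

For $y>0$ we weigh magnitude against length using
$$F_y(T)=(1+\cosh y)(M-1)-L.$$
A single edge of length $s$ with both ends marked has $F_y=\phi_y(s)$.

\begin{theorem}\label{thm:tree}
For every design $T$ and every $y>0$,
$$F_y(T)\le(n-1)g(y).$$
If $y<y_*$ and equality holds then, after joining edges at unmarked
vertices of degree two, every vertex is marked and every edge has length~$y$.
\end{theorem}
\begin{proof}
Fix $n$ and consider all designs with at most $n$ marks. The reductions
in (iii) do not decrease $F_y$, and they leave finitely many possible
marked trees. On each of these, $F_y$ is upper semicontinuous in the
lengths by (ii) and tends to $-\infty$ as $L\to\infty$ by (i). So $F_y$ has a
maximizer. Take any maximizer. It has no unmarked leaves. Consider one of its
pieces, having $j\ge2$ leaves, and compute $w$, $p$, $q$, $M$ and $L$ for that
piece alone. Its lengths are positive and, by additivity, they maximize
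its own $F_y$. Then~\eqref{eq:deriv} gives
\begin{align}\label{eq:foc}
p(v,e)\,q(v,e)=\frac1{2(1+\cosh y)}
\end{align}
at both ends of every edge.

At a leaf $i$, equation~\eqref{eq:foc} is a quadratic in $w_i$. Its solutions are
$$
\frac pq=\frac{w_i}{1-w_i}=e^{y_i}\quad\text{for $y_i\in\{y,-y\}$,}
$$
and then $(1+\cosh y)w_i=(1+e^{y_i})/2$.

At an unmarked vertex $v$ with edges $e_1,\dots,e_D$, write
$q_m=q(v,e_m)$ and $h=\sum_mq_m$. Then $p(v,e_m)=h-q_m$. By~\eqref{eq:foc},
all of the $q_m$ solve one quadratic equation, whose roots have sum $h$
and positive product. If two distinct roots occurred among the $q_m$, then the
other $D-2\ge1$ of the $q_m$ would sum to zero. That is impossible, because they are nonzero
and have the same sign. So the $q_m$ are equal, and $p/q=D-1$ on every edge at $v$.

These ratios determine the lengths. If $e$ joins $v$ to $v'$, then
$q(v,e)=e^{-\ell_e}p(v',e)$ and $q(v',e)=e^{-\ell_e}p(v,e)$, so that
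\begin{align}\label{eq:length}
2\ell_e=\log\frac{p(v,e)}{q(v,e)}+\log\frac{p(v',e)}{q(v',e)}.
\end{align}
Summing over edges, $2L=\sum_iy_i+\sum_vD_v\log(D_v-1)$, where $v$ runs over
the unmarked vertices and $D_v$ is the degree of $v$. Using $M=\sum_iw_i$, this piece has
$$
F_y=\frac12\sum_{i=1}^j\bigl(1+e^{y_i}-y_i\bigr)
-\frac12\sum_vD_v\log(D_v-1)-(1+\cosh y).
$$
Now $e^{-y}+y<e^y-y$. Also $(D-1)^D\ge8^{D-2}$ for all integers $D\ge3$. This is
clear for $D\ge9$, and for $D=3,\dots,8$ the left sides are $8$, $81$, $1024$,
$15625$, $279936$ and $5764801$. Finally, a tree with $j$ leaves has
$\sum_v(D_v-2)=j-2$. Therefore
\begin{align*}
F_y&\le\frac j2(1+e^y-y)-\frac{j-2}2\log8-(1+\cosh y)\\
&=g_1(y)+(j-2)g_2(y)\le(j-1)g(y).
\end{align*}
Adding over the pieces shows that the maximum is at most $(n-1)g(y)$.

A design that gives equality is itself a maximizer. If $y<y_*$, then
$g_2(y)<g_1(y)$, and so each of its pieces must have $j=2$ and $y_1=y_2=y$. By
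\eqref{eq:length}, such a piece is one edge of length~$y$.
\end{proof}

The proof shows why the half-life appears. By~\eqref{eq:length}, an
optimal edge between two unmarked vertices of degree three has length
$\log2$, whatever the value of $y$.

\section{Optimality among all schemes}\label{sec:minimax}

A scheme can grow its tree in response to the states and values that it
sees. The next lemma shows that this does not help it to beat the best
magnitude. The proof uses a Gaussian prior to deal with the values, a standard
way to handle adaptation \citep{tww}, and random keys to hide the meaning of the states.

\begin{lemma}\label{lem:adapt}
For $B\ge\theta$, let $M_B$ be the largest magnitude of a design with $N$
edges, all of length $\gamma$, and $n$ marks, subject to $N+n\theta\le B$.
Then $R(B)\ge1/M_B$. This bound still holds when $\mathcal C(\rho)$ is restricted
to reversible chains for which $f$ has autocorrelations $\rho^\ell$.
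\end{lemma}
\begin{proof}
Fix a scheme. We first run it in an artificial experiment. Every state
that it could generate has a place in the rooted tree of depth
$\lfloor B\rfloor$ with $\lfloor B\rfloor$ children per vertex, children being used in order. Let $z_v$ be a
centered Gaussian process on that tree, with covariance $\rho^m$
between vertices $m$ edges apart. Independently, let $\mu\sim\mathcal N(0,\tau^2)$.
An evaluation at $v$ returns $\mu+z_v$. The successive states shown to the scheme
are uniform variables $U_0,\dots,U_{\lfloor B\rfloor}$ on $[0,1)$,
independent of each other and of $(\mu,z)$.

Condition on all of the $U_i$ and on the scheme's own random numbers. The
scheme then reveals coordinates of the Gaussian vector $\mu+z$ one at a time.
Each choice, including the choice to stop, is a function of the values
already revealed. By induction, the conditional law of $(\mu,z)$ is the one we would
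get had the revealed coordinates been fixed in advance. So the final
posterior variance of $\mu$ is $1/(\tau^{-2}+M)$, where $M\le M_B$ is the
magnitude of the design that was realized, or $M=0$ if nothing was evaluated. Hence
\begin{align}\label{eq:bayes}
\e\bigl((\hat\mu-\mu)^2\mid U_0,\dots,U_{\lfloor B\rfloor}\bigr)\ge\frac1{\tau^{-2}+M_B}.
\end{align}

Next we imitate this experiment within $\mathcal C(\rho)$. Take an integer
$J$ and keys $\xi_0,\dots,\xi_{J-1}\in[0,1)$. Write a state as $x=(c+r)/J$, with
cell $c\in\{0,\dots,J-1\}$ and $r\in[0,1)$. Let
$$z(x)=\Phi^{-1}\bigl((r+\xi_c)\bmod1\bigr)\quad\text{and}\quad f(x)=\mu+z(x),$$
where $\Phi$ is the standard normal distribution function. We ignore the null
set where $z$ is infinite. Under the uniform distribution $\pi$, the variables $c$ and
$z$ are independent, $z\sim\mathcal N(0,1)$, and together they determine $x$.
Let $P$ draw a new cell uniformly and independently move $z$ to a draw from
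$\mathcal N(\rho z,1-\rho^2)$. The Gaussian autoregression is reversible,
and the Hermite polynomials are a basis of eigenfunctions with eigenvalues
$1,\rho,\rho^2,\dots$. So for every $\mu$ and every set of keys, this is a
reversible problem in $\mathcal C(\rho)$ with autocorrelations $\rho^\ell$.

Now give $\mu$ its prior and let the keys be independent and uniform. Draw in advance
the cells of the successive states, $\lfloor B\rfloor+1$ in all, and
let $G$ be the event that they are distinct. On $G$, each new state has
$r=(\Phi(z)-\xi_c)\bmod1$ for a key not used before. So $r$ is uniform and
independent of $\mu$, the cells, the process $z$ and the earlier states. Given $G$,
the joint law of $\mu$ and all that the scheme sees is therefore the same as in
the artificial experiment given that the $\lfloor JU_i\rfloor$ are distinct.
By~\eqref{eq:bayes} the average risk, and hence the worst case risk, is at
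least $\Pr(G)/(\tau^{-2}+M_B)$. Let $J\to\infty$ and $\tau\to\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\rho=e^{-\gamma}<1$, $\theta>0$ and $K_*=V(\gamma\theta)/\gamma$.
For every budget $B\ge\theta$,
$$
R(B)\ge\frac{K_*}{B-\theta+K_*}.
$$
If $\gamma\le1$, then
$$
K_*\le\liminf_{B\to\infty}BR(B)\le\limsup_{B\to\infty}BR(B)\le e^{3\gamma^2/8}K_*.
$$
The upper bound is met by ordinary thinning when $\gamma\theta\le t_*$,
and by a comb that splits once per half-life when $\gamma\theta>t_*$.
\end{theorem}
\begin{proof}
Choose $y$ with $g(y)=\gamma\theta$, so that $1+\cosh y=\gamma K_*$ by
Lemma~\ref{lem:V}. For any design in Lemma~\ref{lem:adapt},
Theorem~\ref{thm:tree} gives
$$\gamma K_*(M-1)\le\gamma N+(n-1)\gamma\theta\le\gamma(B-\theta).$$
Thus $M_B\le1+(B-\theta)/K_*$, which proves the lower bounds.
The upper bound is Lemma~\ref{lem:round} combined with~\eqref{eq:comb}.
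\end{proof}

For $t>t_*$ we can use a balanced tree in place of the comb. Keep $k$ from the proof of
Lemma~\ref{lem:round}, and take $a=\lceil\log(2)/\gamma\rceil$ and $b=k-a$. Then
$2\rho^{2b}\le8e^{2\gamma}\rho^{2k}$, so Proposition~\ref{prop:binary}
gives a constant of at most $e^{2\gamma+\gamma^2/8}K_*$. No state is more than
$a\lceil\log_2n\rceil+b$ steps from $x_0$. Thus a slow chain can be sampled
with essentially optimal total cost in parallel time that is only
logarithmic in the budget.

\section{When thinning is optimal}\label{sec:thin}

If $\gamma\to0$ with $t>t_*$ fixed, then $\kthin/K_*\to V_1(t)/V(t)>1$, so
thinning is not minimax for slow chains above the threshold. Below it, Theorem~\ref{thm:main} leaves a
small gap due to rounding, which some other scheme might exploit.
Here we close that gap. The reason it closes is that a side branch must be at least
one step long, and such a branch loses more than rounding does.
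We call an edge that ends at a leaf a \emph{leg}.

\begin{lemma}\label{lem:legs}
Let $T$ be a piece with $j\ge3$ leaves whose legs all have length at
least $\gamma$. Suppose that $y>0$, $y'=y+2\gamma\le y_*$ and
$\eta\equiv2e^{-y'}-j/(j-1)\ge0$. Then
$$F_y(T)\le(j-1)\bigl(g_1(y)-\eta\gamma(y+\gamma)\bigr).$$
\end{lemma}
\begin{proof}
Shorten every leg by $\gamma$ to get a design $T'$ with at most $j$ marks, and
view $T'$ as a subtree of $T$ containing the root. In~\eqref{eq:var} for $T$,
take $u=1$ at the leaves, and on $T'$ take $c$ times the minimizer for $T'$. This gives
$$M(T)\le c^2M(T')+j\frac{(1-\rho c)^2}{1-\rho^2}.$$
Choose $c=\cosh(y'/2)/\cosh(y/2)$ and multiply by $1+\cosh y=2\cosh^2(y/2)$. Because
$\cosh(y/2)-\rho\cosh(y'/2)=e^{-y/2}(1-\rho^2)/2$, the result is
$$
F_y(T)\le F_{y'}(T')+\cosh y'-\cosh y+\frac j2\bigl(e^{-y}-e^{-y'}\bigr)-j\gamma.
$$
Theorem~\ref{thm:tree} gives $F_{y'}(T')\le(j-1)g_1(y')$. Therefore
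\begin{align*}
F_y(T)-(j-1)g_1(y)
&\le\int_y^{y'}\Bigl((j-1)(\cosh r-1)+\sinh r-\frac j2(1-e^{-r})\Bigr)\rd r\\
&=-\frac12\int_y^{y'}(e^r-1)\bigl(2(j-1)e^{-r}-j\bigr)\rd r\\
&\le-\frac{(j-1)\eta}2\int_y^{y'}r\rd r=-(j-1)\eta\gamma(y+\gamma).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:thin}
For every $\bar t<t_*$ there is a $\gamma_0>0$ such that if
$\gamma\le\gamma_0$ and $\gamma\theta\le\bar t$, then
$$
R(B)\ge\frac{\kthin}{B-\theta+\kthin}\quad\text{for $B\ge\theta$,}
\qquad\text{and}\qquad\lim_{B\to\infty}BR(B)=\kthin.
$$
For $\bar t=0.002$ we may take $\gamma_0=0.02$.
\end{theorem}
\begin{proof}
Define $y>0$ by $1+\cosh y=\gamma\kthin$. By~\eqref{eq:kthin},
$\phi_y(k\gamma)\le t$ for all integers $k\ge1$. It is enough to prove that
\begin{align}\label{eq:goal}
F_y(T)\le(j-1)t
\end{align}
for every piece $T$ with $j$ leaves whose edge lengths are multiples of
$\gamma$. Adding over pieces then gives $M_B\le1+(B-\theta)/\kthin$, and the
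result follows from Lemma~\ref{lem:adapt} and~\eqref{eq:comb}.

For $j=2$, equation~\eqref{eq:goal} is just $\phi_y(k\gamma)\le t$. That
inequality and~\eqref{eq:roundphi} also give
\begin{align}\label{eq:tlow}
t\ge g_1(y)-\gamma^2(y+\gamma)/4.
\end{align}
So for $j\ge3$, Lemma~\ref{lem:legs} proves~\eqref{eq:goal} whenever
$y+2\gamma\le y_*$ and $\eta\ge\gamma/4$.

Let $g_1(y_0)=t$. From~\eqref{eq:roundthin} we get
$0\le\cosh y-\cosh y_0\le\gamma^2/2$, and so $y^2\le y_0^2+\gamma^2$.
Suppose from here on that $\gamma\le0.02$. If $y\le0.23$, then
$\eta\ge2e^{-0.27}-3/2>0.02$ for all $j\ge3$, and we are done. This covers
$t\le0.002$, for then $y_0^3/6\le t$ gives $y_0\le0.229$ and $y\le0.23$.

For a general $\bar t<t_*$, choose $\gamma_0$ small enough that
$y+2\gamma\le\bar y$ for some fixed $\bar y<y_*$. If $j\ge5$, then
$\eta\ge2e^{-y_*}-5/4>0.05$, and again we are done. What remains is
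$j\in\{3,4\}$ with $0.23\le y\le\bar y$.

Suppose that~\eqref{eq:goal} fails in this last case for arbitrarily small $\gamma$.
By~\eqref{eq:tlow} there are $\gamma_m\to0$, $y_m\to y\in[0.23,\bar y]$ and pieces
$T_m$, with edge lengths at least $\gamma_m$, such that
\begin{align}\label{eq:contra}
F_{y_m}(T_m)>(j-1)\bigl(g_1(y_m)-\gamma_m^2\bigr).
\end{align}
Their lengths are bounded, by (i). Passing to a subsequence, we may assume that the
$T_m$ have a common shape and that their lengths converge to those of a design $T$.
By (ii), $F_y(T)\ge(j-1)g_1(y)>0$. Theorem~\ref{thm:tree} now shows that
the $j$ marks of $T$ remain distinct, and that after contraction all vertices are
marked and all edges have length $y$. Each unmarked vertex of $T_m$ must therefore have
merged with a leaf. So the leg of some leaf $i$ has length zero in $T$, and
$i$ has become a vertex of degree $D\ge2$.

When all vertices are marked, $w$ is half the gradient of $Q$ at $u\equiv1$.
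Taking $i$ as the root gives $w_i=1-D/(1+e^y)$. Because $e^y<2$, we have
$w_i<1/(1+e^y)<1/2$, and so
$$2w_i(1-w_i)<\frac{2e^y}{(1+e^y)^2}=\frac1{1+\cosh y}.$$
The marks of $T$ are distinct, so $Z$ is invertible and $M$ is a smooth function of
the lengths near $T$. By (iv) and continuity, the derivative of $F$ with respect
to the length of leg $i$ is below some $-c<0$ in a neighborhood of $(y,T)$.
For large $m$, shrinking that leg of $T_m$ to zero thus raises $F_{y_m}$ by at
least $c\gamma_m$. The result is at most $(j-1)g_1(y_m)$ by
Theorem~\ref{thm:tree}. With~\eqref{eq:contra} this gives
$c\gamma_m<(j-1)\gamma_m^2$, a contradiction.
\end{proof}

The explicit case covers $25$ of the $56$ entries in Table~1 of
\cite{owen}. For instance, when $\rho=0.9999$ and $\theta=10$, averaging every
$1816$'th value is asymptotically minimax among all schemes.

\section{Other autocorrelations}\label{sec:other}

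Here we find the most that branching can gain. The constant is
$$C=\frac{46+13\sqrt{13}}{81}\doteq1.1466.$$

\begin{proposition}\label{prop:C}
The maximum of $V_1(t)/V(t)$ over $t>0$ is $C$, attained at $t_0\doteq1.339$.
Every design with $n\ge2$ has
\begin{align}\label{eq:Ctanh}
M-1\le C(n-1)\tanh\Bigl(\frac{L}{2(n-1)}\Bigr).
\end{align}
\end{proposition}
\begin{proof}
With $r=e^{-s}\in(0,1/2]$, the ratio of the two objectives in~\eqref{eq:V} is
$(1+r)/((1-r)(1+8r^2))$. Its derivative has the sign of
$(2r-1)(4r^2+6r-1)$. So its maximum is at $r_0=(\sqrt{13}-3)/4$, where
it equals $C$. Thus $V_1\le CV_2$ and $V_1\le CV$. For $s_0=-\log r_0$ and
$t_0=g_1(s_0)$, the minimum in $V_1(t_0)$ is at $s_0$, and so
$V_1(t_0)=C(s_0+t_0)(1+8r_0^2)\ge CV(t_0)$.

For~\eqref{eq:Ctanh}, let $s=L/(n-1)$ and $t=g_1(s)$. By
Theorem~\ref{thm:tree} and Lemma~\ref{lem:V},
$$\frac{M-1}{n-1}\le\frac{s+t}{V(t)}\le C\,\frac{s+t}{V_1(t)}=C\tanh(s/2).\qedhere$$
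\end{proof}

Inequality~\eqref{eq:Ctanh} compares a design to an equally spaced path, and
it holds however we rescale the lengths. That lets us drop both the worst case and the
autoregressive form. Let $P$ be reversible with nonnegative spectrum, as it is for random scan
Gibbs samplers and lazy Metropolis chains. Let $f$ have variance
$\sigma^2\in(0,\infty)$ and autocorrelations $\rho_\ell=\int\lambda^\ell\,\nu(\mathrm d\lambda)$, for a
probability measure $\nu$ on $[0,1)$. Define
$$
K_f=\inf_{k\ge1}\,(k+\theta)\int\frac{1+\lambda^k}{1-\lambda^k}\,\nu(\mathrm d\lambda).
$$
This is the analogue of $\kthin$ for $f$, except that $k$ may be real.
Rounding $k$ up multiplies the objective by at most $1+1/(k+\theta)$.

\begin{theorem}\label{thm:other}
For each budget $B$, fix a tree of transitions, a set of evaluations, and
real weights that sum to one. They may depend on $P$ and $f$. The resulting weighted
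average $\hat\mu_B$ satisfies
$$\liminf_{B\to\infty}B\,\var(\hat\mu_B)\ge\sigma^2K_f/C.$$
No smaller constant than $C$ works for all such $P$, $f$ and $\theta$.
\end{theorem}
\begin{proof}
Let there be $N$ transitions and $n$ evaluated vertices. If $n=1$ the variance is
$\sigma^2$, so we may assume that $n\ge2$. Put $k=N/(n-1)\ge1$ and note that $n-1\le B/(k+\theta)$.
By reversibility and the equality in~\eqref{eq:cov}, two values $m$ steps apart have
covariance $\sigma^2\int\lambda^m\,\nu(\mathrm d\lambda)$. Hence
$\var(\hat\mu_B)\ge\sigma^2\int M_\lambda^{-1}\,\nu(\mathrm d\lambda)$, where $M_\lambda$ is the magnitude
when each step has length $\log(1/\lambda)$, and $M_0=n$. By~\eqref{eq:Ctanh},
$$
B\,\var(\hat\mu_B)\ge\sigma^2\int
\Bigl(\frac1B+\frac C{k+\theta}\,\frac{1-\lambda^k}{1+\lambda^k}\Bigr)^{-1}\nu(\mathrm d\lambda).
$$
Take a sequence of budgets that attains the lower limit and along which $k$
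converges in $[1,\infty]$. Fatou's lemma gives the bound. If $k\to\infty$, then the
lower limit is infinite.

For sharpness, take $\rho_\ell=\rho^\ell$ and $\gamma\theta=t_0$. Then
$K_f\ge V_1(t_0)/\gamma=CK_*$, while a comb attains a constant of at most $e^{3\gamma^2/8}K_*$.
Let $\gamma\to0$.
\end{proof}

\section{Discussion}\label{sec:disc}

For a slowly mixing chain, the best way to spend a large budget depends on one
number, the cost of an evaluation relative to the relaxation time. Below
about $1.3$\%, one thinned run is optimal. Above that, one should split once per
half-life. The gain peaks near $14.7$\%, when an evaluation costs about $1.3$
relaxation times. For very costly evaluations, Lemma~\ref{lem:V} gives
$V_1(t)=t+\log t+O(1)$ and $V(t)=t+\frac12\log t+O(1)$, so branching halves the
overhead relative to independent sampling. The results also support thinning. It can gain a factor
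near $1+\theta$ over using every state, and for slow chains all other schemes can improve its
worst case by at most the further factor $C$.

We have not found the exact constant for every fixed $\rho$. In general
Theorem~\ref{thm:main} leaves the rounding factor, and for rapidly mixing chains
other trees do better than combs. With $\rho=0.2$ and $\theta=1.6$, thinning gives
$3.9$ and the best comb gives $3.672$. Evaluating two one-step copies of every state
of the main chain gives $3.348$.

Our schemes treat the chain and the function as black boxes. More is
possible when $f$ is known to be smooth, as in kernel thinning \citep{dm}, or when
splitting is guided by knowledge of the particular chain \citep{was}.
Theorem~\ref{thm:main} shows that such gains must come from information beyond the
spectral gap and the autocorrelations. Like \cite{owen}, we have assumed a stationary
start, a known $\rho$, and a cost $\theta$ that does not depend on the state.
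That last assumption fails when a rejected proposal saves an evaluation, and we
do not know the optimal tree in that case.

\begin{thebibliography}{99}
\bibitem[An\'e(2008)]{ane}
An\'e, C. (2008). Analysis of comparative data with hierarchical autocorrelation.
\emph{Annals of Applied Statistics}, 2:1078--1102.

\bibitem[An\'e et~al.(2017)]{ahr}
An\'e, C., Ho, L. S. T., and Roch, S. (2017). Phase transition on the convergence
rate of parameter estimation under an Ornstein--Uhlenbeck diffusion on a tree.
\emph{Journal of Mathematical Biology}, 74:355--385.

\bibitem[Besag and Clifford(1989)]{bc}
Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests.
\emph{Biometrika}, 76:633--642.

\bibitem[Bouafia(2026)]{bouafia}
Bouafia, P. (2026). Magnitude and diversity of trees. arXiv:2605.03681.

\bibitem[Dwivedi and Mackey(2024)]{dm}
Dwivedi, R. and Mackey, L. (2024). Kernel thinning.
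\emph{Journal of Machine Learning Research}, 25.

\bibitem[Geyer(1991)]{geyer91}
Geyer, C. J. (1991). Markov chain Monte Carlo maximum likelihood. In
\emph{Proceedings of the 23rd Symposium on the Interface}, pages 156--163.

\bibitem[Geyer(1992)]{geyer92}
Geyer, C. J. (1992). Practical Markov chain Monte Carlo.
\emph{Statistical Science}, 7:473--483.

\bibitem[Greenwood and Wefelmeyer(1995)]{gw}
Greenwood, P. E. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for
Markov chains. \emph{Annals of Statistics}, 23:132--143.

\bibitem[H\'ajek(1959)]{hajek}
H\'ajek, J. (1959). Optimum strategy and other problems in probability sampling.
\emph{\v Casopis pro P\v estov\'an\'\i\ Matematiky}, 84:387--423.

\bibitem[Howes(2023)]{howes}
Howes, M. (2023). Markov chain Monte Carlo significance tests. arXiv:2310.04924.

\bibitem[Leinster(2013)]{leinster}
Leinster, T. (2013). The magnitude of metric spaces.
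\emph{Documenta Mathematica}, 18:857--905.

\bibitem[MacEachern and Berliner(1994)]{mb}
MacEachern, S. N. and Berliner, L. M. (1994). Subsampling the Gibbs sampler.
\emph{The American Statistician}, 48:188--190.

\bibitem[Owen(2017)]{owen}
Owen, A. B. (2017). Statistically efficient thinning of a Markov chain sampler.
\emph{Journal of Computational and Graphical Statistics}, 26:738--744. arXiv:1510.07727.

\bibitem[Roch and Rohe(2018)]{rr}
Roch, S. and Rohe, K. (2018). Generalized least squares can overcome the critical
threshold in respondent-driven sampling.
\emph{Proceedings of the National Academy of Sciences}, 115:10299--10304.

\bibitem[Rohe(2015)]{rohe}
Rohe, K. (2015). Network driven sampling; a critical threshold for design effects.
arXiv:1505.05461.

\bibitem[Traub et~al.(1988)]{tww}
Traub, J. F., Wasilkowski, G. W., and Wo\'zniakowski, H. (1988).
\emph{Information-Based Complexity}. Academic Press.

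\bibitem[Webber et~al.(2020)]{was}
Webber, R. J., Aristoff, D., and Simpson, G. (2020). A splitting method to reduce
MCMC variance. arXiv:2011.13899.

\bibitem[Weibel(2025)]{weibel}
Weibel, J. (2025). Ergodic theorem for branching Markov chains indexed by trees
with arbitrary shape. \emph{Journal of Applied Probability}, 62:1089--1104.
\end{thebibliography}

\end{document}
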